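# A critical level of importation separates elimination from suppression in a stochastic SIR epidemic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elimination, suppression and mitigation are usually compared by modelling each separately. We derive all three from one stochastic control problem. We consider a homogeneous Markovian SIR epidemic in which travellers contribute a mean-field force of infection, case isolation has a daily capacity, and contact restrictions have a convex cost. Policies may use the whole history of the epidemic. The population size $N$ and horizon $T$ grow with $\log N\ll T\ll N$, while all other parameters stay fixed. We prove that elimination can be achieved at a lower restriction cost than suppression if and only if
$$a<1+K/\mu ,$$
where $a$ is the mean number of infectious travellers who evade the strongest travel measures, $K$ is the isolation capacity and $\mu$ is the recovery rate. This threshold depends on neither the transmission rate nor the cost function. We determine the critical budget for containing the epidemic and the limiting optimal cost when infections are also priced. Except at one critical price, every asymptotically optimal strategy is of a single type, which we identify. For smooth costs, the advantage of elimination below the threshold persists when only a fraction of cases is reported and when travellers are modelled individually.

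## 1 Introduction

During the COVID-19 pandemic, some jurisdictions repeatedly brought community infection to zero, some held it at a low level, and others accepted a large epidemic. These responses are called elimination, suppression and mitigation (Baker et al., 2020). The best choice is thought to depend on travel volume and public health capacity (Martignoni et al., 2024).

Adu-Boahen et al. (2026) studied this dependence in a deterministic model with imported infections. They proved that limited resources for isolating cases and travellers should be used immediately. Their simulations show that travel measures matter chiefly by preserving the capacity to isolate community cases. They also identified two limitations. Their model cannot tell elimination from suppression, because prevalence never reaches zero. It also omits population-wide restrictions, so it does not say which strategy is best when isolation alone is insufficient.

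The closest work on these questions is Plank et al. (2025). They optimize mitigation numerically, price suppression as the cost of holding the reproduction number at one, and price elimination with a separate model of sporadic outbreaks (see also Plank, 2022). Malmberg and Britton (2020) and Contreras et al. (2021) show how importation interacts with limited tracing capacity. Bittihn et al. (2021) show that local extinctions can reduce the need for restrictions, and Arino et al. (2026) calculate outbreak risks under specified travel measures. The optimal control theorems of Hansen and Day (2011) and Britton and Leskelä (2023), and the stochastic analysis of Pugliese Carratelli et al. (2025), concern closed populations. To our knowledge, the boundary between elimination and suppression has not previously been derived by optimizing over all policies.

We derive this boundary in a stochastic version of the model of Adu-Boahen et al., with contact restrictions added and a daily cap on isolation. Our results concern large populations and long horizons.

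- Theorem 1 gives the critical restriction budget for containment. It is below the cost of holding the reproduction number at one exactly when $a<1+K/\mu$, and only elimination achieves the saving.
- Theorem 2 prices infections as well, and determines which of the three strategies is optimal.
- Theorem 3 examines under-reporting and individually modelled travellers.

Two ingredients are classical. We use an average-cost optimality inequality of the kind found in Markov decision theory (Guo and Hernández-Lerma, 2009). Also, $1+K/\mu$ is the recurrence boundary of the associated critical birth–death process with immigration (Karlin and McGregor, 1958; compare Pakes, 1971). Our contribution is to show that this number decides the optimal strategy. The proofs use only standard martingale facts.

## 2 Model

### 2.1 Epidemiological dynamics

A community of $N$ people contains $S(t)$ susceptible and $I(t)$ infectious members. The number of infectious travellers who are not isolating is $I_2(t)$. The dynamics are
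$$(S,I)\to(S-1,I+1)\quad\text{at rate }\ \beta x\,\frac SN\,(I+I_2), \tag{1}$$
$$(S,I)\to(S,I-1)\quad\text{at rate }\ (\mu+u_1)I, \tag{2}$$
$$\dot I_2=p\theta(1-u_2)-\gamma I_2. \tag{3}$$
Here $p\theta>0$ is the arrival rate of infected travellers and $\gamma>0$ is the rate at which they stop being infectious. The controls are the isolation rate $u_1$, the probability $u_2$ that a traveller isolates, and the contact level $x$. Normal contact is $x=1$. Equation (3) is the traveller equation of Adu-Boahen et al. (2026).

### 2.2 Control constraints

A *policy* is a predictable, possibly randomized, choice of controls with
$$0\le x_{\min}\le x\le1,\qquad 0\le u_1\le u_{1\max},\qquad u_1I\le K,\qquad 0\le u_2\le u_{2\max}<1,$$
where $u_{1\max}>0$ and $0\le K<\infty$. Define
$$R=\frac\beta\mu,\qquad a=\frac{p\theta(1-u_{2\max})}{\gamma},\qquad a_c=1+\frac K\mu. \tag{4}$$
We assume $Rx_{\min}<1<R$, so the epidemic grows without restrictions and declines under the strongest ones. We start from $S(0)=N$, $I(0)=0$ and $I_2(0)=a$. Hence $I_2\ge a$ under every policy.

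Isolation that is always applied and has no cap simply adds to the recovery rate. That situation is the case $K=0$, with $\mu$ replaced by $\mu+u_{1\max}$.

From now on, time is measured in mean infectious periods, so $\mu=1$. The largest possible removal rate at prevalence $i$ is
$$d(i)=i+\min(u_{1\max}i,K).$$
We say that *targeted measures are maximal* if removal always occurs at rate $d(I)$ and $u_2\equiv u_{2\max}$.

### 2.3 Cost function

Restrictions cost $c(x)$ per person per unit time. The function $c$ is convex, Lipschitz and strictly decreasing, with $c(1)=0$. A vaccine arrives at time $T$. For a process $\Phi$, write
$$\langle\Phi\rangle=\frac1T\,\mathbb E\int_0^T\Phi(t)\,dt.$$
We abbreviate $\langle c(x)\rangle$ to $\langle c\rangle$. Put $s_t=S(t)/N$, and let $Z=\mathbb E[N-S(T)]$ be the expected number of infections.

A policy is *within budget $B$* if $\int_0^Tc(x)\,dt\le BT$ almost surely. To compare restrictions with infections, we minimize
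$$J=\langle c\rangle+\kappa Z/N,\qquad \kappa>0. \tag{5}$$
Thus $\kappa$ is the price of an infection, relative to one person bearing unit restriction cost for the whole horizon.

### 2.4 Explanation of the asymptotic regime

Throughout, all parameters other than $N$ and $T$ are fixed, and
$$N\to\infty,\qquad T/\log N\to\infty,\qquad T/N\to0. \tag{6}$$
The second condition gives an uncontrolled epidemic time to occur before the vaccine arrives. The third says that travellers directly infect a vanishing fraction of the community.

Constants $C$ do not depend on $N$ or $T$. We write $\mathcal Lf$ for the drift of a function $f$ of the state under the policy being considered.

### 2.5 Definitions of public health strategies

A *strategy* is a sequence of policies along (6). It *contains* the epidemic if $Z/N\to0$. Let $\pi_i=\langle\mathbf 1\{I=i\}\rangle$ be the expected fraction of time at prevalence $i$.

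**Table 1.** Types of strategy.

| Type | Definition |
|---|---|
| Elimination | $Z/N\to0$ and $\liminf\pi_0>0$ |
| Suppression | $Z/N\to0$ and $\pi_0\to0$ |
| Mitigation | $\liminf Z/N>0$ |

Every strategy has a subsequence of one of these types.

Jumps from $i+1$ to $i$ cannot outnumber jumps from $i$ to $i+1$, and removals cannot outnumber infections. Therefore
$$(i+1)\pi_{i+1}\le R\langle(i+I_2)\mathbf 1\{I=i\}\rangle\le C_i\sqrt{\pi_i},\qquad \langle I\rangle\le Z/T. \tag{7}$$
It follows that under suppression $\pi_i\to0$ for every fixed $i$. It also follows that every strategy with $Z=O(T)$ is an elimination strategy.

## 3 Results

### 3.1 The critical level of importation

Set $\alpha_0=0$ and $\alpha_i=d(i)/(i-1+a)$ for $i\ge1$. Then $\alpha_i\to1$, and
$$\alpha_i-1\le\frac{a_c-a}{i-1+a}\quad(i\ge1),\qquad\text{with equality for all large }i. \tag{8}$$
For $s\in[0,1]$, define the concave nondecreasing function
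$$F_s(v)=\min_{x_{\min}\le x\le1}\{c(x)+Rsxv\},\qquad v\ge0.$$
For bounded nonnegative sequences $y=(y_i)_{i\ge0}$, with $y_{-1}=0$, put
$$\Gamma_s[y](i)=F_s(y_i)-\alpha_iy_{i-1},\qquad G(s)=\sup_y\,\inf_{i\ge0}\Gamma_s[y](i). \tag{9}$$
We will see that $G(s)$ is the cost per unit time of containment when a fraction $s$ is susceptible. Define
$$B_*=G(1),\qquad B_1=c(1/R).$$
The number $B_1$ is the cost of holding the reproduction number $Rx$ at one.

**Theorem 1.** *For the model of Section 2, $0<B_*\le B_1$, and*
$$B_*<B_1\quad\Longleftrightarrow\quad a<a_c.$$
*Moreover, in the regime (6):*

*(a) If $B<B_*$, every strategy within budget $B$ is a mitigation strategy. If $B>B_*$, some strategy within budget $B$ has $Z=O(T)$.*

*(b) Every suppression strategy has $\liminf\langle c\rangle\ge B_1$. Hence, if $a<a_c$ and $B_*<B<B_1$, the epidemic can be contained within budget $B$, and only by elimination.*

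*(c) If $a\ge a_c$, every elimination strategy has $\liminf\langle c\rangle>B_1$.*

We make two preliminary observations. First, choose $y^*>0$ such that $-Ry^*$ is a subgradient of $c$ at $1/R$. Then
$$F_1(v)\le B_1+v\quad\text{for all }v\ge0,\qquad\text{with equality at }v=y^*. \tag{10}$$

Second, given $\rho>1$, let $A=\sup_i\alpha_i\ge1$ and choose $n$ such that $\alpha_i\le(1+\rho)/2$ for $i>n$. The bounded sequence $z_i=A^{\min(i,n)}$ satisfies
$$\rho z_i-\alpha_iz_{i-1}\ge(\rho-1)/2\qquad(i\ge0). \tag{11}$$

Theorem 1 rests on three lemmas.

**Lemma 1.** *The supremum in (9) is attained, by sequences bounded uniformly in $s$. The function $G$ is nondecreasing and Lipschitz, and $G(s)=0$ if $Rs\le1$. If $Rs>1$, then $0<G(s)\le c(1/(Rs))$, with equality on the right if and only if $a\ge a_c$.*

*Proof.* The zero sequence gives $G\ge0$, so we need only consider sequences with $\Gamma_s[y]\ge0$. Put $\lambda=Rx_{\min}$ and $\lambda'=(1+\lambda)/2$. Choose $n_1$ with $\alpha_i\ge\lambda'$ for $i>n_1$. These sequences satisfy
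$$\alpha_iy_{i-1}\le c(x_{\min})+\lambda y_i.$$
Taking suprema over $i>n_1$ gives
$$\sup_{i\ge n_1}y_i\le Y:=\frac{c(x_{\min})}{\lambda'-\lambda}.$$
Backward induction bounds the remaining terms. The supremum is therefore attained, by compactness in the product topology and upper semicontinuity.

For $s'\le s$ we have
$$0\le F_s(v)-F_{s'}(v)\le R(s-s')v. \tag{12}$$
Hence $G$ is nondecreasing and Lipschitz.

If $Rs\le1$, then $F_s(v)\le v$. An optimal sequence thus satisfies $y_i-y_{i-1}\ge G(s)-o(1)$ as $i\to\infty$, and boundedness forces $G(s)=0$.

For $Rs>1$ we may take $s=1$, since $G(s)$ depends on $R$ and $s$ only through their product. Fix $x_1\in(1/R,1)$ and $\rho=Rx_1$. Considering $x\le x_1$ and $x\ge x_1$ separately shows that $F_1(v)\ge\rho v$ for $v\le c(x_1)/\rho$. A small multiple of the sequence in (11) then gives $B_*>0$.

By (10), an optimal sequence satisfies
$$y_i-y_{i-1}\ge B_*-B_1+(\alpha_i-1)y_{i-1}.$$
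Boundedness gives $B_*\le B_1$.

Suppose that $a<a_c$ and $B_*=B_1$. Then $Ry_i\ge F_1(y_i)\ge B_1$ for all $i$. By (8), for all large $i$,
$$y_i-y_{i-1}\ge\frac{(a_c-a)B_1}{R(i-1+a)}.$$
The harmonic series diverges, contradicting boundedness.

Finally, if $a\ge a_c$, then every $\alpha_i\le1$, and the constant sequence $y^*$ gives $B_*\ge B_1$. ∎

To connect (9) with the epidemic, associate with $y$ the function
$$h(i)=\sum_{j=0}^{i-1}\frac{y_j}{j+a}.$$
It satisfies $0\le h(i)\le C\|y\|_\infty\log N$ for $i\le N$. Under every policy,
$$\mathcal Lh\ge Rs_txy_I-\alpha_Iy_{I-1}, \tag{13}$$
with equality when targeted measures are maximal.

**Lemma 2.** *For every policy and every bounded nonnegative $y$,*
$$\langle c\rangle\ge\langle\Gamma_1[y](I)\rangle-C\|y\|_\infty\Big(\frac ZN+\frac{\log N}T\Big). \tag{14}$$
*Let $P\subset[0,1]$ be finite with $0\in P$, and let $\lfloor s\rfloor$ be the largest point of $P$ not exceeding $s$. Then*
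$$\langle c\rangle\ge\mathbb E\,G(\lfloor s_T\rfloor)-C|P|\frac{\log N}T. \tag{15}$$

*Proof.* By (13), $c(x)+\mathcal Lh\ge\Gamma_{s_t}[y](I)$. Dynkin's formula, (12) and $\mathbb E(1-s_t)\le Z/N$ give (14).

Since $s_t$ is nonincreasing, the times at which $\lfloor s_t\rfloor$ equals a given $r\in P$ form an interval between stopping times. On that interval, use an optimal sequence for $G(r)$, so that $c(x)+\mathcal Lh\ge G(r)$. Dynkin's formula contributes a boundary term of at most $C\log N$. Sum over $r$ and use $G(\lfloor s_t\rfloor)\ge G(\lfloor s_T\rfloor)$. ∎

**Lemma 3.** *Let $s\in(0,1]$ and $g>G(s)$. There are contact levels $\xi_i\in[x_{\min},1]$, a bounded nonnegative sequence $y$, an integer $n$ and a number $\ell<1$ such that*
$$c(\xi_i)+Rs\xi_iy_i-\alpha_iy_{i-1}\le g\quad(i\ge0),\qquad Rs\xi_i\le\ell\quad(i>n). \tag{16}$$
*If $s=1$ and $a<a_c$, the same $n$ and $\ell$ work for all $g$ sufficiently close to $B_*$.*

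*Proof.* Successively, let $y_i$ be the least solution of
$$F_s(y_i)=g+\alpha_iy_{i-1},$$
and let $\xi_i$ attain the minimum defining $F_s(y_i)$. With $n_1$ and $Y$ as in Lemma 1, stop at the first index $L$ for which either there is no solution, or $L\ge n_1$ and $y_L\ge Y$. The construction must stop. Otherwise it gives a bounded sequence with $\Gamma_s[y]\equiv g>G(s)$.

If it stops because $y_L\ge Y$, set $y_i=y_L$ and $\xi_i=x_{\min}$ for $i>L$. For these $i$, the first expression in (16) is at most $c(x_{\min})-(\lambda'-\lambda)y_L\le0$.

If it stops because there is no solution, then $F_s$ is bounded. This forces $x_{\min}=0$ and
$$c(0)=\sup F_s\le g+\alpha_Ly_{L-1}.$$
Set $\xi_i=0$ and $y_i=c(0)/\inf_{j\ge1}\alpha_j$ for $i\ge L$. In both cases (16) holds with $n=L$ and $\ell=\lambda$.

Now let $s=1$ and $a<a_c$. The function $F_1(v)-v$ equals $B_1>B_*$ at $y^*$ and tends to $-\infty$. We can therefore choose $v_0>y^*$ and $g_1$ with
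$$B_*<g_1<F_1(v_0)-v_0<B_1.$$
Choose $n$ such that $F_1(v_0)-\alpha_iv_0\ge g_1$ for $i>n$, and let $B_*<g\le g_1$.

Suppose the recursion produced $y_m\le v_0$ for some $m\ge n$. Then the sequence $(y_0,\dots,y_m,v_0,v_0,\dots)$ would have $\Gamma_1\ge g>B_*$, which is impossible. Thus for $i>n$, either $\xi_i=x_{\min}$, or $R\xi_i$ is a supergradient of $F_1$ at a point beyond $v_0$. In the second case, concavity gives
$$R\xi_i\le\frac{F_1(v_0)-F_1(y^*)}{v_0-y^*}<1.$$
Neither this bound nor $n$ depends on $g$. ∎

We apply Lemma 3 as follows. Keep targeted measures maximal, and use $x=\xi_I$ after a stopping time $\tau\le T$ such that $s_\tau\le s$ on $\{\tau<T\}$. After $\tau$ we have $c(x)+\mathcal Lh\le g$ and $\mathcal LI\le-(1-\ell)I+C$. The infection rate is at most $R(I+a)$, so Dynkin's formula gives
$$\mathbb E\int_\tau^Tc(x)\,dt\le gT+\mathbb Eh(I(\tau)),\qquad \mathbb E[S(\tau)-S(T)]\le C\big(T+\mathbb EI(\tau)\big). \tag{17}$$
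Here $C$ depends on $g$ only through $n$ and $\ell$.

#### 3.1.1 Proof of Theorem 1

The first assertion is part of Lemma 1.

(a) Using an optimal sequence in (14) gives
$$\langle c\rangle\ge B_*-CZ/N-o(1). \tag{18}$$
Hence $B<B_*$ forces $\liminf Z/N>0$.

If $B>B_*$, choose $g\in(B_*,B)$ and use the rule of Lemma 3 with $s=1$ and $\tau=0$. By (17), it causes $O(T)$ expected infections. It also satisfies
$$\int_0^Tc(x)\,dt\le gT+\mathcal M_T,\qquad \mathcal M_t=h(I(t))-\int_0^t\mathcal Lh\,dt'.$$
The martingale $\mathcal M$ has bounded jumps. Its predictable quadratic variation is at most $Ct$, because its jumps have size $O(1/(I+1))$ and rate $O(I+1)$. Thus $\exp(\nu\mathcal M_t-C\nu^2t)$ is a supermartingale for small $\nu>0$.

It follows that the budget is reached with probability at most $e^{-\delta T}$, for some $\delta>0$. Switch to $x=1$ if this happens. The modified policy is within budget, and by (6),
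$$Z\le CT+Ne^{-\delta T}=O(T).$$

(b, c) Using the constant sequence $y^*$ in (14) gives
$$\langle c\rangle\ge B_1+y^*\langle1-\alpha_I\rangle-C\Big(\frac ZN+\frac{\log N}T\Big). \tag{19}$$
Under suppression every $\pi_i\to0$, so $\langle1-\alpha_I\rangle\to0$. Applying this also to subsequences proves (b). If $a\ge a_c$, then $\langle1-\alpha_I\rangle\ge\pi_0$, which proves (c). ∎

### 3.2 The optimal strategy

Define
$$V=\min_{0\le s\le1}\{G(s)+\kappa(1-s)\},\qquad \kappa_c=\sup_{0\le s<1}\frac{G(1)-G(s)}{1-s}.$$
Lemma 1 gives $0<\kappa_c<\infty$. Call a strategy *asymptotically optimal* if $J-\inf J\to0$, where the infimum is over all policies.

**Theorem 2.** *For the model of Section 2 in the regime (6), $\inf J\to V$. Every asymptotically optimal strategy is*

*(a) a mitigation strategy, if $\kappa<\kappa_c$;*

*(b) an elimination strategy, if $\kappa>\kappa_c$ and $a<a_c$;*

*(c) a suppression strategy, if $\kappa>\kappa_c$ and $a\ge a_c$.*

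*In case (b), $\limsup\langle\mathbf 1\{I\ge2M\}\rangle\le C/M$ for every integer $M\ge1$.*

*Suppose in addition that $T=N^\omega$ with $1/2<\omega<1$, and that $J\le\inf J+O(T/N)$. Then $Z=\Theta(T)$ in case (b), and $Z=\Theta(\sqrt{NT})$ in case (c) when $a>a_c$.*

#### 3.2.1 Proof of Theorem 2

*Lower bound.* Apply (15) with equally spaced points and let the mesh tend to zero sufficiently slowly. Uniformly over policies,
$$J\ge\mathbb E[G(s_T)+\kappa(1-s_T)]-o(1)\ge V-o(1). \tag{20}$$

*Upper bound.* Fix $s\in(1/R,1]$, $g>G(s)$ and $0<\varepsilon<Rs-1$. Keep targeted measures maximal. Let $\tau$ be the first time that $s_t\le s$, capped at $T$. Before $\tau$, use the admissible contact level $x=(1+\varepsilon)/(Rs_t)$. After $\tau$, use the rule of Lemma 3.

The sequence (11) with $\rho=1+\varepsilon$ gives a function $h$ with $\mathcal Lh\ge\varepsilon/2$ before $\tau$. Hence $\mathbb E\tau=O(\log N)=o(T)$.

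Before $\tau$, the process $I-\frac{\varepsilon}{1+\varepsilon}(N-S)$ has drift $I+a-d(I)\le a$. Hence $\mathbb EI(\tau)\le\varepsilon N+aT$. Also $S(\tau)\ge sN-1$. Now (17) gives
$$\limsup J\le g+\kappa(1-s)+C\varepsilon,$$
with $C$ independent of $\varepsilon$. Let $\varepsilon\downarrow0$ and then $g\downarrow G(s)$. Since $G$ is continuous and vanishes on $[0,1/R]$, taking the infimum over $s$ proves $\inf J\to V$.

*Classification.* If $\kappa<\kappa_c$, then $V<B_*$, and (18) proves (a).

Let $\kappa>\kappa_c$. Since $G(s)\ge B_*-\kappa_c(1-s)$, we have $V=B_*$, and (20) gives
$$J\ge B_*+(\kappa-\kappa_c)Z/N-o(1).$$
Every asymptotically optimal strategy therefore has $Z/N\to0$ and $\langle c\rangle\to B_*$. Theorem 1(b) and (c), applied to subsequences, prove (b) and (c).

*The bound on prevalence.* Let $y$ be optimal for $B_*$. Put
$$v_i=\min\{1,(i-M)_+/M\},\qquad y_i^M=(1-v_i)y_i+v_iy^*.$$
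We have $|v_i-v_{i-1}|\le1/M$, and $|1-\alpha_i|\le C/M$ whenever $v_i>0$. By concavity of $F_1$,
$$\Gamma_1[y^M](i)\ge(1-v_i)B_*+v_iB_1-\frac CM\ge B_*+(B_1-B_*)\mathbf 1\{i\ge2M\}-\frac CM.$$
Insert this in (14) and use $\langle c\rangle\to B_*<B_1$.

*The number of infections.* Choose $\eta>0$ with $(1+\eta)\kappa_c<\kappa$. Let $P$ consist of $0$, $1$ and the points $1-(1+\eta)^j/N$, $j\ge0$, that lie in $[0,1]$. Then $|P|=O(\log N)$ and $1-\lfloor s_T\rfloor\le(1+\eta)(1-s_T)$. Since $\omega>1/2$, we have $(\log N)^2/T=o(T/N)$. Thus (15) gives
$$J\ge B_*+\big(\kappa-(1+\eta)\kappa_c\big)\frac ZN-o(T/N). \tag{21}$$

Let $a<a_c$. Take $g=B_*+T/N$ in the uniform part of Lemma 3. By (17) with $\tau=0$, $\inf J\le B_*+CT/N$. Hence $Z=O(T)$ by (21). Conversely, Jensen's inequality gives $c(\langle x\rangle)\le\langle c\rangle\to B_*<c(1/R)$. For large $N$ we therefore have $\langle x\rangle\ge1/R$, and
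$$Z\ge RaT\big(\langle x\rangle-Z/N\big)\ge aT/2.$$

Let $a>a_c$, and put $\delta=\sqrt{T/N}$. With maximal targeted measures, the constant level $x=(1-\delta)/R$ gives $\mathbb EI(t)\le a/\delta$. Hence $\inf J\le B_1+C\delta$, and (21) gives $Z\le C\delta N$.

Finally, $1-\alpha_i\ge(a-a_c)/(i+a)$ for all $i\ge0$. By Jensen's inequality, (7) and (19),
$$\frac{a-a_c}{Z/T+a}\le\langle1-\alpha_I\rangle\le C\delta.$$
Thus $Z=\Theta(\sqrt{NT})$. ∎

### 3.3 Under-reporting and individual travellers

The lower bounds above allow complete information, so they also apply when less is observed. The rule of Lemma 3, however, needs exact prevalence. We now show that exact prevalence is not needed to improve on suppression.

We also consider an *individual traveller model*. Here $u_2\equiv u_{2\max}$, and (3) is replaced by a stationary immigration–death process with arrival rate $\gamma a$ and departure rate $\gamma$ per traveller. Then $I_2(t)$ is Poisson with mean $a$, and (7) remains valid.

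**Theorem 3.** *Assume the regime (6).*

*(a) Suppose that $a<a_c$ and that $c$ is twice continuously differentiable near $1/R$. Suppose each removal is reported immediately and independently, with known probability $q>0$. In either traveller model, there is an elimination strategy with $Z=O(T)$ and $\limsup\langle c\rangle<B_1$. Its targeted measures are maximal, and its contact level depends only on the times of reports.*

*(b) In the individual traveller model, even with complete information, every suppression strategy has $\liminf\langle c\rangle\ge B_1$. Every strategy that contains the epidemic has*
$$\liminf\langle c\rangle\ge B_1-(B_1+y^*)\,\mathbb P\big(\mathrm{Poisson}(a)<a_c\big).$$

For model (1)–(3) with smooth costs, the threshold is therefore the same for every reporting probability $q>0$. With individual travellers and $K=0$, a saving exists when $a<1$, and no saving exceeds $(B_1+y^*)e^{-a}$.

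#### 3.3.1 Proof of Theorem 3

**Part (b).** Use $h(i)=y^*\sum_{j<i}(j+a_c)^{-1}$, and put
$$r=\min\{1,(I+I_2)/(I+a_c)\}.$$
We have $d(i)\le i-1+a_c$. By (10), (12) and concavity of $F_1$,
$$c(x)+\mathcal Lh\ge F_{s_t}(ry^*)-y^*\ge B_1-(B_1+y^*)\frac{(a_c-I_2)_+}{I+a_c}-Ry^*(1-s_t).$$
The average of the fraction is at most $\mathbb P(I_2<a_c)$. Under suppression it tends to zero, by (7). Dynkin's formula gives both claims.

**Part (a).** Fix a small $\varepsilon\in(0,1/2]$ and a large integer $L$ divisible by four. Let $D(t)$ count the reports. Define a prevalence estimate $X$, with $X(0)=0$, and the contact level by
$$dX=(b-2)X\,dt+q^{-1}dD,\qquad \chi=\min(X/L-1,\,1),\qquad b=1-\varepsilon\chi,\qquad x=b/R.$$
The equation for $X$ is an observer of the type introduced by Luenberger (1964). Since $|\chi|\le1$, the policy is admissible for small $\varepsilon$. Let $W=X-I$.

Let $\sigma$ be the first time that $s_t<1-L^{-2}$, capped at $T$. Write
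$$[\Phi]=\frac1T\,\mathbb E\int_0^\sigma\Phi\,dt.$$
Each test function $f$ below is bounded below and does not depend on $N$. Dynkin's formula therefore gives $[\mathcal Lf]\ge-o(1)$. All moments of $I_2$ are bounded.

We take $L$ large depending on $\varepsilon$, and then $N$ large. Constants $C$ are independent of $\varepsilon$, $L$ and $N$. Constants $C_\varepsilon$ may depend on $\varepsilon$.

*Step 1: moments.* Direct calculation gives
$$\mathcal LW=(b-2)W+b(1-s_t)I+2(d(I)-I)-bs_tI_2.$$
Here $b-2\le-1/2$. The jumps of $W$ are bounded and occur at rate at most $C(I+I_2)$. For $m=2,4$, Young's inequality gives, before $\sigma$,
$$\mathcal LW^m\le-\tfrac12W^m+C\big(I^{m/2}+L^{-2m}I^m+(1+I_2)^m\big).$$
Hence
$$[W^m]\le C\big(1+[I^{m/2}]+L^{-2m}[I^m]\big).$$

Next, $\mathcal LI^4\le4(b-1)I^4+C(1+I_2)(1+I)^3$. If $X\ge2L$, then $b-1=-\varepsilon$. Otherwise $I\le2L+|W|$. Therefore
$$\mathcal LI^4\le-3\varepsilon I^4+8\varepsilon(2L+|W|)^4+C_\varepsilon(1+I_2)^4,$$
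and $[I^4]\le C(L^4+[W^4])+C_\varepsilon$. All these averages are finite, since $I\le N$ and $X\le N/q$. Combining the bounds gives
$$[I^4]\le CL^4,\qquad [W^2]\le CL,\qquad [W^4]\le CL^2. \tag{22}$$

The expected number of infections by time $\sigma$ is thus at most $CLT$. Markov's inequality gives $\mathbb P(\sigma<T)\le CL^3T/N\to0$. Consequently $[1]\to1$ and $Z=O(T)$. In particular, this is an elimination strategy.

*Step 2: low prevalence is rare.* Put $\rho=1+\varepsilon/5$ and $\zeta=(1+\rho)/(2\rho)<1$. Before $\sigma$, the condition $X\le3L/4$ implies $bs_t\ge\rho$.

Let $\tilde\alpha_1=0$, let $\tilde\alpha_i=d(i)/(i-1)$ for $i\ge2$, and let $\tilde A=\sup_i\tilde\alpha_i$. Choose $n$ with $\tilde\alpha_i\le\rho\zeta$ for $i>n$, and take $L>4n$. Define $z_0=0$ and
$$z_i=\tilde A^{\min(i,n)}\zeta^{(i-L/4)_+}\quad(i\ge1),\qquad f(i)=\sum_{j\ge\max(i,1)}\frac{z_j}j.$$
Then $\mathcal Lf=0$ at $I=0$, and $-\mathcal Lf\ge bs_tz_I-\tilde\alpha_Iz_{I-1}$ otherwise.

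The quantity $\rho z_i-\tilde\alpha_iz_{i-1}$ is at least $\varepsilon/10$ for $1\le i\le L/4$, and is nonnegative for larger $i$. If $X>3L/4$, then $|W|>L/4$ or $I>L/2$. Hence
$$-\mathcal Lf\ge\frac\varepsilon{10}\mathbf 1\{1\le I\le L/4\}-C_\varepsilon\mathbf 1\{|W|>L/4\}-C_\varepsilon\zeta^{L/4}.$$
By (22), $[\mathbf 1\{1\le I\le L/4\}]\le C_\varepsilon L^{-2}$.

The test function $\mathbf 1\{I=0\}$ now gives $[I_2\mathbf 1\{I=0\}]\le C_\varepsilon L^{-2}$. This bounds the time at zero when $I_2\equiv a$. For individual travellers, the remaining state is handled by the test function $\mathbf 1\{I=I_2=0\}$:
$$\gamma a[\mathbf 1\{I=I_2=0\}]\le\gamma[\mathbf 1\{I=0,I_2=1\}]+d(1)[\mathbf 1\{I=1\}]+o(1).$$
In both models, then, $[\mathbf 1\{I\le L/4\}]\le C_\varepsilon L^{-2}$. By Hölder's inequality,
$$[(1+I_2)\mathbf 1\{I\le L/4\}]\le C_\varepsilon L^{-3/2}. \tag{23}$$

*Step 3: the contact level varies little.* Take $f(0)=0$ and $f(i+1)-f(i)=(i-L)/(i+a)$. Then
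$$\mathcal Lf=bs_t\frac{I+I_2}{I+a}(I-L)-\alpha_I(I-1-L).$$
Since $|1-\alpha_i|\le C/(i+a)$, this differs from $(b-1)(I-L)$ by at most
$$C(1+I_2)\big(1+L\mathbf 1\{I\le L/4\}\big)+CL^{-2}I.$$
By (22) and (23), the error has average at most $C$ for large $L$. Thus $\varepsilon[\chi(I-L)]\le C$. Also
$$\chi(I-L)\ge L\chi^2-|\chi W|\ge\frac L2\chi^2-\frac{W^2}{2L}.$$
Using (22) again,
$$[\chi^2]\le\frac C{\varepsilon L}. \tag{24}$$

*Step 4: the mean reproduction number exceeds one.* The function $h(i)=\sum_{j<i}(j+a)^{-1}$ is nonnegative and vanishes at the initial state. Hence $[\mathcal Lh]\ge0$. Since $s_t\le1$, this gives
$$[b-1]\ge[\Psi],\qquad \Psi=\alpha_I-1-b\,\frac{I_2-a}{I+a}.$$
On $\{I>L/4\}$, equality holds in (8), and
$$\Psi=\frac{a_c-a-b(I_2-a)}{I+a},\qquad \Big|\frac L{I+a}-1\Big|\le C\Big(|\chi|+\frac{|W|+1}L\Big).$$
In every state, therefore,
$$|L\Psi-(a_c-I_2)|\le C(1+I_2)\Big(|\chi|+\frac{|W|+1}L+L\mathbf 1\{I\le L/4\}\Big).$$
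By (22)–(24), the right side has average at most $C_\varepsilon L^{-1/2}$. Since $[I_2]\le a$ and $[1]\to1$, we obtain
$$[b-1]\ge\frac{a_c-a}{2L}.$$

Taylor's theorem gives $c(b/R)\le B_1-y^*(b-1)+C\varepsilon^2\chi^2$. The time after $\sigma$ contributes $o(1)$ to $\langle c\rangle$. By (24),
$$\limsup\langle c\rangle\le B_1-\frac{y^*(a_c-a)}{2L}+\frac{C\varepsilon}L.$$
This is less than $B_1$ if $\varepsilon$ was chosen small enough. ∎

### 3.4 Explicit solution and numerical example

For a linear cost, the solution has a closed form. For $\rho>0$, put
$$w_i=\frac{a(a+1)\cdots(a+i-1)}{i!}\rho^i,\qquad Q_L(\rho)=\frac{w_L}{w_0+\dots+w_L},$$
with $w_0=1$. This is the blocking probability of a truncated birth–death process, as in Erlang's loss formula.

**Proposition 1.** *For model (1)–(3), let $K=0$, $x_{\min}=0$ and $c(x)=1-x$. Then*
$$B_*=\inf_{L\ge0}Q_L(R),\qquad \kappa_c=B_*/B_1.$$
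*If $\kappa<\kappa_c$, every asymptotically optimal strategy has $s_T\to1/R$ in probability.*

*If $a<1$, the infimum is attained at a finite $L$. If also $\kappa>\kappa_c$, it is asymptotically optimal to keep targeted measures maximal and use $x=1$ when $I<L$ and $x=0$ when $I=L$.*

*Proof.* Let $\rho=Rs>1$. Then $F_s(v)=\min(\rho v,1)$, and $t_i=1/Q_i(\rho)$ satisfies
$$t_0=1,\qquad t_i=1+\alpha_it_{i-1}/\rho.$$
If $\Gamma_s[y]\ge g\ge0$, induction gives $F_s(y_i)\ge gt_i$. Hence $g\le Q_i$ for all $i$. Conversely, if $g=\inf_iQ_i$, the sequence $y_i=gt_i/\rho$ has $\Gamma_s[y]\equiv g$. Thus $G(s)=\inf_iQ_i(Rs)$.

Suppose $a<1$. The recursion gives $Q_i\to1-1/\rho$, which exceeds $G(s)$ by Lemma 1. The infimum is therefore attained at some $L\ge1$. For the sequence just constructed, $x=1$ attains $F_s(y_i)$ for $i<L$, and $x=0$ attains it for $i=L$. With $s=1$, the stated rule thus has $\langle c\rangle\le B_*$ and $Z=O(T)$. It is asymptotically optimal when $\kappa>\kappa_c$.

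We next show that $G(s)/(\rho-1)$ decreases in $\rho$. For $a\ge1$ it equals $1/\rho$. For $a<1$, the function $\log((\rho-1)/G)$ is locally Lipschitz. At each point it is touched from below by $\log((\rho-1)/Q_L)$, where $L$ is a minimizer. Its derivative, wherever it exists, is therefore
$$\frac1{\rho-1}-\frac{L-m}\rho,\qquad m=\frac{\sum_{i\le L}iw_i}{\sum_{i\le L}w_i}.$$
Summing $(i+1)w_{i+1}=\rho(i+a)w_i$ over $i<L$ gives
$$(\rho-1)(L-m)=\rho(L+a)(1-Q_L)-L.$$
The inequality $t_L\ge t_{L-1}$ gives $\rho(L-1+a)(1-Q_L)\le L$. Hence $(\rho-1)(L-m)<\rho$, and the derivative is positive.

It follows that $G(s)\ge B_*(Rs-1)/(R-1)$, with equality at $s=1/R$. Thus $\kappa_c=B_*R/(R-1)=B_*/B_1$. For $\kappa<\kappa_c$, the unique minimizer defining $V$ is $1/R$, and (20) gives the convergence of $s_T$. ∎

As an illustration, take the default epidemiological and travel parameters of Adu-Boahen et al. (2026). They give $a=2.5(1-u_{2\max})$. Apply their mitigation example's isolation rate of $0.07$ per day without a cap. Then $R=20/17$, $B_1=0.15$ and $a_c=1$. The threshold is crossed when more than 60% of travellers isolate.

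For $a<1$ the sequence $(\alpha_i)_{i\ge1}$ decreases. Once $t_i$ starts to decrease it continues to do so, and the first local minimum of $Q_L$ is therefore global.

**Table 2.** Limiting values from Proposition 1. The last column is the limiting fraction of time with no community infection when $\kappa>\kappa_c$. In the last two rows it is computed for the threshold rule.

| $u_{2\max}$ | $a$ | $L$ | $B_*$ | $\kappa_c$ | Time at $I=0$ |
|---|---|---|---|---|---|
| $\le0.6$ | $\ge1$ | none | 0.150 | 1 | 0 |
| 0.9 | 0.25 | 9 | 0.079 | 0.52 | 35% |
| 0.99 | 0.025 | 6 | 0.011 | 0.071 | 91% |

In the last row, elimination needs about one fourteenth of the restrictions needed to hold the reproduction number at one.

## 4 Discussion

In this model, two comparisons determine the optimal strategy. The price of infection, relative to $\kappa_c$, decides whether to contain the epidemic. If containment is worthwhile, it takes the form of elimination exactly when
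$$\frac{p\theta(1-u_{2\max})}{\gamma}<1+\frac K\mu.$$

The two terms on the right have different origins. In a deterministic model with saturated isolation, prevalence $I$ is steady at reproduction number $(I+K/\mu)/(I+a)$. This exceeds one when $a<K/\mu$. The additional $1$ comes from chance, since random births and removals lower the expected logarithm of prevalence. When $K=0$, the elimination phase is due entirely to this effect.

The threshold makes precise the observation of Adu-Boahen et al. (2026) that travel measures and isolation capacity must be assessed together. At the threshold, one more infectious traveller offsets $\mu$ isolations per unit time. By Lemma 1, $G$ does not depend on $a$ once $a\ge a_c$. Travel measures that leave a region above the threshold therefore do not change its limiting optimal cost, while measures that take it below the threshold strictly reduce the cost of containment. We have not priced travel measures, and their cost must be weighed against this saving.

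The results have several limitations.

- They are asymptotic, with traveller numbers and isolation capacity fixed. We use a daily isolation cap, whereas Adu-Boahen et al. use cumulative budgets.
- Our definition of elimination requires a positive fraction of time at zero prevalence. That fraction, and the saving, can be small, particularly for the policy constructed in Theorem 3.
- We do not classify strategies at $\kappa=\kappa_c$, or determine the order of $Z$ at $a=a_c$.
- The exact threshold uses the traveller equation (3). For individual travellers, we prove a saving below $a_c$ and an upper bound on the saving, but not that the saving vanishes at $a_c$.
- We omit latent periods, superspreading, reporting delays and the cost of changing restrictions. Each could move the threshold.
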